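# The Approximability of Maximum Likelihood Learning for Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum likelihood learning of a determinantal point process (DPP) is the problem of choosing the kernel that best explains $m$ observed subsets of an $N$-element set. Grigorescu, Juba, Wimmer and Xie proved that the optimal negative log-likelihood is NP-hard to approximate within a factor $1+\Omega(1/\log^9N)$. They also gave an algorithm with factor $(1+o(1))\log m$, which improves to $1+(1+o(1))/\log N$ on sparse data. In this paper, we show that the best achievable factor is a constant strictly larger than one, and we determine it to first order on sparse data. First, we prove that the independent model always achieves the factor $2$. Then, we prove that some factor $1+c$ is NP-hard to achieve, by encoding a synchronization problem on the triangles of a graph. Finally, we prove that on sparse data the factor $1+(1-\varepsilon)/\log N$ is NP-hard to achieve for every $\varepsilon>0$. In that regime, the independent model is asymptotically optimal among efficient algorithms unless $\mathrm P=\mathrm{NP}$. All results hold for both real symmetric and complex Hermitian kernels.

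## 1 Introduction

The maximum likelihood problem for determinantal point processes is to find a kernel $K$ that maximizes $\prod_jP_K(X_j)$, given subsets $X_1,\dots,X_m$ of a ground set $[N]$. DPPs favor diverse subsets and admit efficient sampling and conditioning, and so they are used in summarization, search and recommendation [12, 21]. The goal of fitting a kernel is to discover which items repel one another. A diagonal kernel describes no repulsion at all, and is the baseline that a learning algorithm tries to improve upon.

In this paper, we study how closely a polynomial time algorithm can approach the optimal likelihood on arbitrary data. We measure quality by the ratio between the negative log-likelihood of the output and that of an optimal kernel. Approximation factors are therefore at least one.

### 1.1 Background and Earlier Work

The likelihood is not concave in the kernel. Practical methods rely on expectation-maximization [12], fixed point iterations [24] or structured parametrizations [17]. The statistical behavior of the maximum likelihood estimator is analyzed in [8], and the approximation of positively and negatively dependent distributions by DPPs is studied in [3]. When the data come from a DPP, the kernel can be estimated from moments under assumptions on its entries and cycles [29]. It can also be reconstructed from black-box access to its principal minor polynomial [4].

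For arbitrary data, Kulesza conjectured that maximizing the likelihood is NP-hard [20]. Grigorescu, Juba, Wimmer and Xie [13] proved the conjecture by a reduction from $3$-coloring, and obtained hardness within a factor $1+\Omega(1/\log^9N)$. They also showed that the diagonal kernel of empirical frequencies achieves the factor $(1+o(1))\log m$. On *sparse data*, where each element lies in an $O(1/N)$ fraction of the subsets, it achieves $1+(1+o(1))/\log N$.

To our knowledge, these are the best bounds available, and they leave the approximability of the problem open. They are consistent with a polynomial time approximation scheme, and also with the impossibility of any constant factor. On sparse data, they do not say whether any efficient algorithm has a better guarantee than the independent model.

### 1.2 Contributions

This paper makes three contributions.

**Constant factor approximation:** Theorem 3.1 shows that the independent model achieves the factor $2$ on every data set.

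**Constant factor hardness:** Theorem 4.6 shows that, for an absolute constant $c>0$, the factor $1+c$ is NP-hard to achieve. Thus there is no polynomial time approximation scheme unless $\mathrm P=\mathrm{NP}$.

**Optimal hardness on sparse data:** For subsets of size $k$ with equal frequencies, the optimal loss lies between $k\log(N/k)$ and $k\log(N/k)+k$. Theorem 5.1 shows that it is NP-hard to tell the two ends of this interval apart, up to $\varepsilon k$. This matches the guarantee of [13], including its leading constant.

Both reductions are deterministic and rely on no unproved conjecture.

## 2 Maximum Likelihood Problem Setup

Section 2.1 collects the properties of DPPs that we need. Section 2.2 defines the learning problem. All logarithms are natural.

### 2.1 Determinantal Point Processes

A **kernel** is an $N\times N$ Hermitian matrix $K$ with $0\preceq K\preceq I$. It defines the law $P_K$ of a random set $Y\subseteq[N]$ by $\mathbb P(S\subseteq Y)=\det K_S$, where $K_S$ is the principal submatrix on $S$. The following facts are standard [21, 23].

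- **(D1)** The complement of $Y$ has kernel $I-K$, and $Y\cap S$ has kernel $K_S$. Keeping each point of $Y$ independently with probability $a$ gives the kernel $aK$.
- **(D2)** If $\|K\|<1$ and $L=K(I-K)^{-1}$, then $P_K(S)=\det L_S/\det(I+L)$. Every $L\succeq0$ arises in this way.
- **(D3)** Suppose $0<K_{vv}<1$. Let $K'$ be $K$ without row and column $v$, and let $r$ be column $v$ without its diagonal entry. Given $v\in Y$, the other points have kernel $K'-rr^*/K_{vv}$. Given $v\notin Y$, they have kernel $K'+rr^*/(1-K_{vv})$.

A set can be identified with the vector $x\in\{\pm1\}^N$ that equals $1$ on its elements. Write $x^S=\prod_{i\in S}x_i$, $D_x=\operatorname{diag}(x)$ and $M=2K-I$. Expanding the product, and then applying Fourier inversion, gives
$$
\mathbb E_K\,x^S=\det M_S,\qquad P_K(x)=2^{-N}\det(I+D_xM).\tag{1}
$$

### 2.2 The Learning Problem

For a distribution $\nu$ on subsets of $[N]$, define the **loss** and the optimal loss by
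$$
\ell_\nu(K)=-\mathbb E_{X\sim\nu}\log P_K(X),\qquad \mathrm{OPT}(\nu)=\min_K\ell_\nu(K).
$$
The minimum is attained by compactness and lower semicontinuity. Taking $K=I/2$ shows that $\mathrm{OPT}(\nu)\le N\log2$. The **frequency** of an element $i$ is $p_i=\nu(i\in X)$.

**Problem 2.1 (Maximum Likelihood Learning).** *Given a list $X_1,\dots,X_m\subseteq[N]$ with empirical distribution $\nu$, find a kernel $K$ that minimizes $\ell_\nu(K)$.*

An algorithm **achieves the factor** $\rho$ if its output satisfies $\ell_\nu(K)\le\rho\,\mathrm{OPT}(\nu)$. All of our upper bounds on $\mathrm{OPT}$ are witnessed by real kernels, and all of our lower bounds hold for Hermitian kernels. The theorems therefore also hold when only real symmetric kernels are allowed.

The next property appears in [13]. We include a short proof.

**Proposition 2.2.** *Every optimal kernel satisfies $K_{ii}=p_i$ for all $i$.*

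*Proof.* Fix $i$ and let $Q_t(S)\propto e^{t\mathbf 1[i\in S]}P_K(S)$. If $\|K\|<1$, then $Q_t$ is a DPP by (D2), obtained by multiplying row and column $i$ of $L$ by $e^{t/2}$. The set of DPP laws is compact, so the same holds for every $K$ by taking the limit of $aK$ as $a\uparrow1$. The loss of $Q_t$ is
$$
\ell_\nu(K)-tp_i+\log(1-K_{ii}+e^tK_{ii}).
$$
Its derivative at $t=0$ is $K_{ii}-p_i$, which must vanish when $K$ is optimal. ∎

## 3 A Factor Two Approximation

The **independent model** is the kernel $K_{\mathrm{ind}}=\operatorname{diag}(p_1,\dots,p_N)$. Its loss is $H_1+H_0$, where
$$
H_1=\sum_ip_i\log\frac1{p_i},\qquad H_0=\sum_i(1-p_i)\log\frac1{1-p_i}.
$$
The bound $\mathrm{OPT}\ge H_1$ underlies the analysis in [13]. We apply the same bound to the complement, as Anari, Oveis Gharan and Vinzant did for the entropy of log-concave distributions [2].

**Theorem 3.1.** *For every $\nu$, we have $\mathrm{OPT}(\nu)\ge\max(H_0,H_1)$. Consequently, with $p_{\max}=\max_ip_i$, the independent model achieves the factor*
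$$
\min\Big\{2,\ 1+\frac1{\log(1/p_{\max})}\Big\}.
$$

*Proof.* Let $K$ be optimal. By Hadamard's inequality and Proposition 2.2,
$$
P_K(S)\le\mathbb P(S\subseteq Y)=\det K_S\le\prod_{i\in S}p_i.
$$
Taking logarithms and averaging over $S\sim\nu$ gives $\mathrm{OPT}\ge H_1$. By (D1), we also have
$$
P_K(S)\le\det(I-K)_{[N]\setminus S}\le\prod_{i\notin S}(1-p_i),
$$
which gives $\mathrm{OPT}\ge H_0$. Hence $H_1+H_0\le2\,\mathrm{OPT}$. The other factor follows from $H_0\le\sum_ip_i$ and $H_1\ge\log(1/p_{\max})\sum_ip_i$. ∎

**Example 3.2.** The analysis is tight. For the data $\{1\},\{2\}$, the independent model has loss $2\log2$, while the $2\times2$ kernel with all entries $1/2$ has loss $\log2$.

## 4 Hardness on General Data

Moments of order one and two determine the moduli of the entries of a kernel. Their phases affect the law only through products around cycles [29]. Thus, fitting moments of order three amounts to choosing edge phases that agree with measurements given on triangles. This is a cycle consistency requirement of the kind used in group synchronization [22].

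In Section 4.1, we show that this problem is hard when a small fraction of the measurements is wrong. In Section 4.2, we encode it in a distribution. In Section 4.3, we replace that distribution by a data set of polynomial size.

### 4.1 Triangle Synchronization

**Definition 4.1 (Triangle System).** A **triangle system** is a simple graph together with a sign $\sigma_t\in\{\pm1\}$ on each of its triangles. A **phase assignment** gives each edge $ab$ a complex number $z_{ab}=\overline{z_{ba}}$ of modulus one. The **holonomy** of a closed walk is the product of the phases along it. The **frustration** of a triangle $t$ with holonomy $h_t$ is
$$
1-\sigma_t\operatorname{Re}h_t=\tfrac12|h_t-\sigma_t|^2.
$$

We start from Håstad's theorem [15]. Consider systems of equations $y_iy_jy_l=b$ over $\{\pm1\}$, each in three distinct variables. For every $\eta>0$, it is NP-hard to distinguish systems in which a $1-\eta$ fraction of the equations can be satisfied from those in which at most a $1/2+\eta$ fraction can.

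The proof below combines the degree reduction of [27] with the representation of equations by discs, which is also used for homology localization [9].

**Proposition 4.2.** *There are absolute constants $\Delta$ and $c_0>0$ such that, for every $\eta>0$, it is NP-hard to distinguish the following cases for triangle systems with $N$ vertices and maximum degree at most $\Delta$.*

- *YES: some assignment with values in $\{\pm1\}$ has nonzero frustration on at most $\eta N$ triangles.*
- *NO: every phase assignment has total frustration at least $c_0N$.*

*Proof.* We may assume $\eta\le1/32$. Take an instance of Håstad's problem with $n$ equations, and let $P(y)$ be the average of $b\,y_iy_jy_l$ over its equations.

*Step 1: complex values.* In the NO case, $P\le2\eta$ on sign vectors. Since $P$ is odd and multilinear, $|P|\le2\eta$ whenever all variables lie in $[-1,1]$. Now let $\zeta$ be a complex vector with $|\zeta_i|\le1$. The trigonometric polynomial $P(\operatorname{Re}(e^{\mathrm is}\zeta))$ in $s$ is bounded by $2\eta$, and its coefficient of $e^{3\mathrm is}$ is $P(\zeta)/8$. Hence $|P(\zeta)|\le16\eta\le1/2$. By Cauchy–Schwarz,
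$$
\sum_{\text{equations}}|\zeta_i\zeta_j\zeta_l-b|^2\ge n\,|P(\zeta)-1|^2\ge n/4.\tag{2}
$$

*Step 2: bounded occurrence.* Introduce a new variable $\zeta_o$ for every occurrence $o$ of an old variable, and write each equation in its three new variables. On the occurrences of each old variable $i$, place an explicit simple expander of bounded degree [16]. For each of its edges $oo'$, add the constraint $\zeta_o\zeta_{o'}^{-1}=1$. There are now $O(n)$ constraints, and each variable lies in $O(1)$ of them.

In the YES case, some sign assignment violates at most $\eta n$ constraints. In the NO case, take any values $\zeta_o$ of modulus one, and let $\zeta_i$ be their mean over the occurrences of $i$. The spectral gap of the expander gives
$$
\sum_o|\zeta_o-\zeta_i|^2\le C\sum_{oo'}|\zeta_o-\zeta_{o'}|^2
$$
with an absolute constant $C$. Replacing the three occurrences in an equation by their means changes the product by at most the sum of the three differences. Therefore (2) implies
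$$
\sum_{\text{constraints}}|\text{left side}-\text{right side}|^2\ge c\,n\tag{3}
$$
for an absolute constant $c>0$.

*Step 3: the graph.* For each variable $\zeta_o$, create an oriented $4$-cycle with a marked vertex. Its holonomy will represent $\zeta_o$. For each constraint, create a hub adjacent to the marked vertices of its two or three variables. The resulting base graph has no triangles.

Fix a constraint with right side $b$. For each of its variables in turn, walk from the hub to the marked vertex, go once around the $4$-cycle in the direction given by the exponent, and return to the hub. This gives a closed walk $w_0,w_1,\dots,w_r=w_0$, with $r\in\{12,18\}$, whose holonomy is the left side of the constraint. With indices taken modulo $r$, it satisfies $w_i\ne w_{i+2}$.

Add new vertices $u_0,\dots,u_{r-1}$ and $u_*$, together with the edges of the triangles
$$
(w_i,w_{i+1},u_i),\qquad(u_i,w_{i+1},u_{i+1}),\qquad(u_*,u_i,u_{i+1}).\tag{4}
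$$
The neighbors of $u_i$ are $w_i,w_{i+1},u_{i+1},u_*,u_{i-1}$. They induce a $5$-cycle, because the walk does not backtrack. The neighbors of $u_*$ induce an $r$-cycle. So the graph has no triangles other than those in (4).

Give the triangle $(u_{r-1},w_0,u_0)$ the sign $b$, and give the others the sign $1$. After this is done for every constraint, the graph has bounded degree and $n\le N=O(n)$ vertices.

*Step 4: the YES case.* Choose signs on the base graph so that the $4$-cycles represent the good assignment. For a given constraint, let $s_i$ be the product of the signs along $w_0,\dots,w_i$, for $0\le i\le r$. For $0\le i<r$, give the edge $u_iw_i$ the sign $s_i$ and the edge $u_iw_{i+1}$ the sign $s_{i+1}$. Give all other new edges the sign $1$.

Every triangle in (4) then has holonomy $1$, except that $(u_{r-1},w_0,u_0)$ has holonomy $s_r$. Thus the number of frustrated triangles equals the number of violated constraints, which is at most $\eta N$.

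*Step 5: the NO case.* Take any phase assignment and multiply the holonomies of the oriented triangles in (4). All new edges cancel, leaving the holonomy $h$ of the walk. Hence $|h-b|\le\sum_t|h_t-\sigma_t|$, where the sum has at most $54$ terms. Squaring, summing over the constraints and using (3) shows that the total frustration is at least $c_0N$. ∎

### 4.2 Encoding Triangle Signs in a Distribution

Fix a triangle system from Proposition 4.2. Color it properly with $\Delta+1$ colors, and number the vertices in increasing order of color. Let $\theta$ be a sufficiently small power of $1/2$. In this subsection, the constants and the required upper bound on $\theta$ depend only on $\Delta$ and $c_0$.

Define $\nu$ on $\{\pm1\}^N$ by drawing the coordinates in order, so that $x_v$ has conditional mean
$$
\mu_v(x)=-\theta^2\sum_{\substack{a<v\\ av\text{ edge}}}x_a+2\theta^3\sum_{\substack{a<b<v\\ abv\text{ triangle}}}\sigma_{abv}\,x_ax_b.\tag{5}
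$$
This definition uses the signs of the triangles, but no assignment to the edges.

If $v$ is the largest element of $S$, then $\mathbb E_\nu x^S=\mathbb E_\nu[x^{S\setminus v}\mu_v]$. So every nonconstant monomial has mean $O(\theta^2)$. Substituting (5) into the same identity and using this bound gives
$$
\mathbb E_\nu x_a=O(\theta^4),\qquad\mathbb E_\nu x_ax_b=-\theta^2+O(\theta^4),\qquad\mathbb E_\nu x^t=2\theta^3\sigma_t+O(\theta^4)\tag{6}
$$
for every vertex $a$, edge $ab$ and triangle $t$.

We have $\ell_\nu(K)=H(\nu)+\mathrm{KL}(\nu\|P_K)$, where $H$ denotes entropy. The next two propositions bound the divergence.

**Proposition 4.3.** *In the YES case, some real kernel satisfies $\mathrm{KL}(\nu\|P_K)\le C_1(\eta+\theta^2)\theta^6N$.*

*Proof.* Let $z$ be the good assignment. Put $M_{ab}=\theta z_{ab}$ on the edges and $M_{ab}=0$ elsewhere. Then $\|M\|\le\theta\Delta\le1/2$, so $K=(I+M)/2$ is a kernel.

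Fix $v$. Let $M'$ and $D'$ be the restrictions of $M$ and $D_x$ to the vertices before $v$, and let $r=(M_{av})_{a<v}$. By (D1), (1) and the Schur complement formula, the conditional mean of $x_v$ under $P_K$ is
$$
\widehat\mu_v=-r^*(I+D'M')^{-1}D'r=-r^*D'r+r^*D'M'D'r+O(\theta^4).
$$
The two leading terms are exactly (5), with $\sigma_{abv}$ replaced by the holonomy of $abv$. Hence $\widehat\mu_v-\mu_v=O(\theta^4)$, unless $v$ is the last vertex of a frustrated triangle. There are at most $\eta N$ such vertices, and for them the difference is $O(\theta^3)$.

Since $|\widehat\mu_v|\le1/2$, the divergence between the two conditional laws is at most
$$
\frac{(\mu_v-\widehat\mu_v)^2}{1-\widehat\mu_v^2}\le2(\mu_v-\widehat\mu_v)^2.
$$
The chain rule for divergence completes the proof. ∎

In the NO case, we must control every kernel, including dense ones that are unrelated to the graph. We do this with a concentration argument, which is a special case of the martingale method of Pemantle and Peres [28].

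**Proposition 4.4.** *In the NO case, every kernel satisfies $\mathrm{KL}(\nu\|P_K)\ge c_1\theta^6N$, where $c_1>0$.*

*Proof.* Let $M=2K-I$. On each edge, put $z_{ab}=M_{ab}/|M_{ab}|$, with $z_{ab}=1$ if $M_{ab}=0$. Set $\kappa=\min\{1,c_0/(2\Delta^2)\}$. Call a triangle $t$ *matched* if
$$
|\det M_S-\mathbb E_\nu x^S|\le\kappa\theta^3\quad\text{for all nonempty }S\subseteq t.
$$

Suppose that $t=abc$ is matched. By (6), the diagonal entries of $M_t$ are $O(\theta^3)$, and its off-diagonal entries have squared modulus $\theta^2+O(\theta^3)$. Therefore
$$
\det M_t=2\operatorname{Re}(M_{ab}M_{bc}M_{ca})+O(\theta^5)=2\theta^3\operatorname{Re}h_t+O(\theta^4).
$$
Comparing with (6), the frustration of $t$ is at most $\kappa/2+O(\theta)\le\kappa$. There are at most $\Delta^2N$ triangles, so the matched ones contribute at most $c_0N/2$ to the total frustration. Every triangle contributes at most $2$. Thus at least $c_0N/4$ triangles are unmatched.

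For each unmatched triangle, choose a subset $S$ on which the inequality fails. Let $f$ be the sum of the corresponding monomials $\pm x^S$, with signs chosen so that, by (1),
$$
\mathbb E_\nu f-\mathbb E_Kf\ge\kappa c_0\theta^3N/4.\tag{7}
$$
Each coordinate appears in at most $\Delta^2$ terms of $f$.

Reveal the coordinates of $x\sim P_K$ in order. We claim that the increments of the Doob martingale of $f$ are $O(1)$. Given $x_1,\dots,x_{v-1}$, the remaining coordinates form a DPP. If $x_v$ is determined, the increment is zero. Otherwise, by (D3), the two possible kernels after revealing $x_v$ differ by a rank one matrix $\xi\xi^*$. Both kernels lie between $0$ and $I$, so $\|\xi\|\le1$.

The terms of $f$ that contain $x_v$ contribute $O(1)$ to the increment. For any other term $x^S$, the conditional mean is, up to sign, a principal minor of order at most three of a matrix with entries bounded by one. Its two possible values therefore differ by $O(\sum_{a\in S,\,a>v}|\xi_a|^2)$. Summing over the terms gives $O(\|\xi\|^2)$, which proves the claim.

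Hoeffding's lemma now gives $\log\mathbb E_Ke^{\lambda(f-\mathbb E_Kf)}\le C\lambda^2N$ for all real $\lambda$. By the variational formula for divergence,
$$
\mathrm{KL}(\nu\|P_K)\ge\lambda(\mathbb E_\nu f-\mathbb E_Kf)-C\lambda^2N.
$$
Using (7) and optimizing over $\lambda$ completes the proof. ∎

### 4.3 Constant Factor Hardness

The distribution $\nu$ has exponentially large support. However, up to a small multiple of $N$, the optimal loss depends only on marginals of bounded order.

**Proposition 4.5.** *For every $\beta>0$, there is an integer $d$ with the following property. Suppose that $\nu$ and $\nu'$ have the same marginals on every set of at most $d$ coordinates. Then for every kernel $K$ there is a kernel $K'$, which is real if $K$ is real, such that $\ell_{\nu'}(K')\le\ell_\nu(K)+\beta N$.*

The proof is in Appendix A. We can now state the first hardness result.

**Theorem 4.6.** *There is an absolute constant $c>0$ such that, given a data set and a number $\tau$, it is NP-hard to distinguish $\mathrm{OPT}\le\tau$ from $\mathrm{OPT}\ge\tau+cN$. In particular, no polynomial time algorithm achieves the factor $1+c$ unless $\mathrm P=\mathrm{NP}$.*

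*Proof.* Fix $\eta$ and $\theta$ small enough that Section 4.2 applies and $C_1(\eta+\theta^2)\le c_1/5$. Put $c=c_1\theta^6/5$. By Propositions 4.3 and 4.4, $\mathrm{OPT}(\nu)$ is at most $H(\nu)+cN$ in the YES case and at least $H(\nu)+5cN$ in the NO case.

The conditional probabilities defined by (5) are multiples of $\theta^3$. So $x\sim\nu$ can be generated from independent seeds, one per vertex, each uniform on a set whose size $\theta^{-3}$ is a power of two. The rule for $x_v$ reads only its own seed and the values of neighbors of smaller color. Hence $x_v$ is a function of at most $A$ seeds, where $A$ depends only on $\Delta$.

Take $d$ from Proposition 4.5 with $\beta=c$. Draw the seeds from an explicit $Ad$-wise independent sample space of polynomial size [1], and let the data set list the resulting vectors $x$. Its empirical distribution $\nu'$ agrees with $\nu$ on every $d$ coordinates. Applying Proposition 4.5 in both directions gives
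$$
\mathrm{OPT}(\nu')\le H(\nu)+2cN\ \text{ (YES)},\qquad\mathrm{OPT}(\nu')\ge H(\nu)+4cN\ \text{ (NO)}.
$$
By the chain rule, $H(\nu)$ is a sum of $N$ terms, each of which is an average over boundedly many seeds. We can therefore compute a number $\tau$ between $H(\nu)+2cN$ and $H(\nu)+3cN$ in polynomial time. This proves the first statement.

Finally, $\mathrm{OPT}(\nu')\le N\log2$. In the YES case, an algorithm with factor $1+c$ returns a kernel of loss at most $\tau+cN\log2$. In the NO case, every kernel has loss at least $\tau+cN$. Evaluating the loss by (1) distinguishes the cases. ∎

## 5 Optimal Hardness on Sparse Data

Suppose that every observed set has $k$ elements and every frequency is $k/N$. Since $H_0\le k$, Theorem 3.1 gives
$$
k\log(N/k)\le\mathrm{OPT}\le\ell_\nu(K_{\mathrm{ind}})\le k\log(N/k)+k.
$$
The lower end is attained if the ground set can be split into $k$ equal classes so that each observed set meets every class once. The next theorem shows that essentially nothing more about the optimum can be determined efficiently in the worst case.

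**Theorem 5.1.** *For every $\varepsilon\in(0,1/2)$, there is an integer $k$ with the following property. For data sets in which every set has $k$ elements and every frequency is $(1\pm N^{-2})k/N$, it is NP-hard to distinguish*
$$
\mathrm{OPT}\le k\log(N/k)+\varepsilon k\qquad\text{from}\qquad\mathrm{OPT}\ge k\log(N/k)+(1-\varepsilon)k.
$$
*In particular, no polynomial time algorithm achieves the factor $1+(1-2\varepsilon)/\log N$ on such data unless $\mathrm P=\mathrm{NP}$.*

Section 5.1 describes the reduction. Sections 5.2 and 5.3 analyze its two cases, and Section 5.4 completes the proof.

### 5.1 The Reduction

A **2-to-1 game** is a bipartite multigraph $(U,W,E)$ with a map $\pi_e:[2R]\to[R]$ on each edge, such that every value has exactly two preimages. A labeling $\lambda$ gives labels in $[R]$ to $U$ and labels in $[2R]$ to $W$. It satisfies the edge $e=(u,w)$ if $\pi_e(\lambda(w))=\lambda(u)$. The **value** of the game is the largest fraction of edges satisfied by a labeling.

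**Theorem 5.2 (2-to-1 Games Theorem [6, 10, 18, 19]).** *For every $\eta>0$, there is an $R$ such that it is NP-hard to distinguish 2-to-1 games of value at least $1-\eta$ from those of value at most $\eta$.*

Edge weights, if present, can be rounded and replaced by multiplicities. Our construction follows the use of such games for coloring problems [11, 14], and the use of pairwise independence to defeat functions with small influences [5, 25].

Put $\delta=\varepsilon/10$, and choose a prime $q$ such that
$$
\log(2/\delta)\le\delta\sqrt q.\tag{8}
$$
In particular, $\sqrt q\ge1/\delta\ge20$. Set $k=q^2$, $\Sigma=\mathbb F_q^2$ and $\gamma=q^{-3}$. A large integer $B\ge k$ and a small number $\eta\le q^{-2}$ will be chosen in Proposition 5.4. All these parameters depend only on $\varepsilon$.

Given a game from Theorem 5.2, take the ground set
$$
\Omega=E\times\Sigma^{2R}\times[B],\qquad N=|\Omega|.
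$$
A random list $X=(x_s)$, indexed by the $k$ pairs $s=(a,j)\in\mathbb F_q\times\mathbb F_q$, is generated as follows.

1. Choose $u\in U$ with probability proportional to its degree. For each $a\in\mathbb F_q$, independently choose a uniform edge $e_a=(u,w_a)$ at $u$.
2. For each $i\in[R]$, choose $z_i,y_i,v_i\in\Sigma$ independently and uniformly. Define the *offsets* $o_{a,i}=z_i+ay_i$.
3. For $s=(a,j)$, define $g_s\in\Sigma^{2R}$ as follows. If $\pi_{e_a}^{-1}(i)=\{l,l'\}$ with $l<l'$, put
$$
g_s(l)=o_{a,i}+jv_i,\qquad g_s(l')=o_{a,i}+(j+1)v_i.
$$
4. Independently for each $s$, form $\widetilde g_s$ by resampling each coordinate of $g_s$ uniformly with probability $\gamma$, and choose a uniform edge $e'_s$ at $w_a$.
5. Choose a uniform tuple $(b_s)$ of distinct elements of $[B]$, and put $x_s=(e'_s,\widetilde g_s,b_s)$.

The $k$ points are distinct. Let $\nu$ be the law of the set that they form. Given the edges $e_a$, each string $g_s$ is uniform, and each $e'_s$ is marginally uniform on $E$. Hence each $x_s$ is uniform on $\Omega$, and every frequency equals $p=k/N$.

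If a kernel $K$ corresponds to $L=pG$ in (D2), then its loss is
$$
\ell_\nu(K)=k\log(N/k)-\mathbb E\log\det G_X+\log\det(I+pG).\tag{9}
$$

### 5.2 Games of Large Value

**Proposition 5.3.** *If the game has value at least $1-\eta$, then some real kernel has loss at most $k\log(N/k)+3\delta k$.*

*Proof.* Let $\lambda$ be an optimal labeling. Color the element $(e,g,b)$ by $g(\lambda(w))\in\Sigma$, where $w$ is the endpoint of $e$ in $W$. There are $k$ color classes, each of size $N/k$.

Put $i=\lambda(u)$. Suppose that all $q$ edges $e_a$ are satisfied, that none of the $k$ coordinates determining the colors is resampled, and that $y_i,v_i$ are linearly independent. Then $x_{(a,j)}$ has color
$$
z_i+ay_i+(j+\iota_a)v_i,
$$
where $\iota_a\in\{0,1\}$ does not depend on $j$. These $k$ colors are distinct. The probability that one of the three conditions fails is at most $q\eta+k\gamma+2/q\le4/q$.

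Define
$$
G_{xy}=\delta^{-1}\mathbf 1[x\text{ and }y\text{ have the same color}]+\delta\,\mathbf 1[x=y].
$$
Then $\det G_X\ge\delta^{-k}$ when the colors are distinct, and $\det G_X\ge\delta^k$ always. Thus
$$
\mathbb E\log\det G_X\ge(1-8/q)\,k\log(1/\delta).
$$
The matrix $pG$ has $k$ eigenvalues equal to $1/\delta+\delta p$, and its other eigenvalues equal $\delta p$. Therefore
$$
\log\det(I+pG)\le k\log(1+1/\delta)+\delta k\le k\log(1/\delta)+2\delta k.
$$
By (8), we have $8\log(1/\delta)/q\le\delta$. The claim follows from (9). ∎

### 5.3 Games of Small Value

Let $K$ be an optimal kernel for $\nu$, so that $K_{xx}=p$ by Proposition 2.2. Put $K'=(1-\delta)K$. By (D1), $P_{K'}(S)\ge(1-\delta)^kP_K(S)$ whenever $|S|=k$, and so $\ell_\nu(K)\ge\ell_\nu(K')-2\delta k$.

Write $K'(I-K')^{-1}=pG$. This matrix is at most $K/\delta$ in the semidefinite order. Hence $G$ is the Gram matrix of vectors $(\phi_x)_{x\in\Omega}$ with $\|\phi_x\|^2\le1/\delta$. For a finite list $Y$ of elements, with repetitions allowed, let $G_Y$ be the Gram matrix of the corresponding list of vectors, and define
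$$
F(Y)=\log\det(\delta I+G_Y).
$$
Since $F(X)\ge\log\det G_X$, equation (9) gives
$$
\mathrm{OPT}(\nu)\ge k\log(N/k)-\mathbb EF(X)+\log\det(I+pG)-2\delta k.\tag{10}
$$

We record two properties of $F$. Extend each vector in a list by a private orthogonal coordinate of length $\sqrt\delta$. The extended vectors have Gram matrix $\delta I+G_Y$. Writing $+$ for concatenation, $F(Y+x)-F(Y)$ is the logarithm of the squared distance from the new extended vector to the span of the old ones. This squared distance lies in $[\delta,\delta+1/\delta]$, and it can only decrease when $Y$ grows. Therefore
$$
|F(Y+x)-F(Y)|\le\log(2/\delta),\tag{11}
$$
and, for every list $Z$,
$$
F(Y+Z)-F(Y)\le\sum_{x\in Z}\big(F(Y+x)-F(Y)\big).\tag{12}
$$

Let $X^*$ be generated in the same way as $X$, except that the offsets $o_{a,i}$ and the indices $b_s$ are all independent and uniform. The first step is to show that $F$ cannot distinguish $X$ from $X^*$.

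**Proposition 5.4.** *There are $B$ and $\eta>0$, depending only on $\varepsilon$, such that the following holds. If the game has value at most $\eta$, then for all vectors with $\|\phi_x\|^2\le1/\delta$, in any finite dimension,*
$$
|\mathbb EF(X)-\mathbb EF(X^*)|\le\delta k.
$$

The proof is in Appendix A. The second step is to show that repulsion gives almost no advantage on $X^*$. Its proof compares a cluster process with a Poisson process, in the spirit of the directionally convex order [7].

**Proposition 5.5.** *We have $\mathbb EF(X^*)\le\log\det(I+pG)-k+2\delta k$.*

*Proof.* Condition on $\omega=(u,v_1,\dots,v_R)$. Then $X^*$ is the concatenation of $q$ independent and identically distributed lists of length $q$, one for each $a$. Call them *clusters*. Let $\mu(x)$ be the conditional expected number of occurrences of $x$ in $X^*$. Then $\sum_x\mu(x)=k$, and the average of $\mu(x)$ over $\omega$ is $p$.

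For $t\in[0,1]$, let $Y_t$ consist of a $\mathrm{Poisson}(tq)$ number of independent clusters, together with an independent Poisson process on $\Omega$ of intensity $(1-t)\mu$. A $\mathrm{Poisson}(q)$ variable differs from $q$ by at most $\sqrt q$ in expectation. So (11) and (8) give
$$
\mathbb E[F(X^*)\mid\omega]\le\mathbb EF(Y_1)+q^{3/2}\log(2/\delta)\le\mathbb EF(Y_1)+\delta k.
$$

The list $Y_t$ is determined, up to order, by finitely many independent Poisson counts, and $F$ grows at most linearly in them. Differentiating in their means gives
$$
\frac{d}{dt}\mathbb EF(Y_t)=q\,\mathbb E\big[F(Y_t+Z)-F(Y_t)\big]-\sum_x\mu(x)\,\mathbb E\big[F(Y_t+x)-F(Y_t)\big],
$$
where $Z$ is an independent cluster. The expected number of occurrences of $x$ in $Z$ is $\mu(x)/q$. Hence the derivative is nonpositive by (12), and $\mathbb EF(Y_1)\le\mathbb EF(Y_0)$.

The list $Y_0$ is a Poisson process of intensity $\mu$. Expanding the determinant in principal minors gives
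$$
\begin{aligned}
\mathbb Ee^{F(Y_0)}&=e^{-k}\sum_{n\ge0}\frac1{n!}\sum_{x_1,\dots,x_n}\prod_{j=1}^n\mu(x_j)\sum_{J\subseteq[n]}\delta^{\,n-|J|}\det G_{(x_j)_{j\in J}}\\
&=e^{-k+\delta k}\sum_{S\subseteq\Omega}\det G_S\prod_{x\in S}\mu(x)\\
&=e^{-k+\delta k}\det\Big(I+\sum_x\mu(x)\phi_x\phi_x^*\Big).
\end{aligned}
$$
By Jensen's inequality, we conclude that
$$
\mathbb E[F(X^*)\mid\omega]\le-k+2\delta k+\log\det\Big(I+\sum_x\mu(x)\phi_x\phi_x^*\Big).
$$
Now average over $\omega$. The function $\log\det$ is concave, and $\det(I+p\sum_x\phi_x\phi_x^*)=\det(I+pG)$. ∎

### 5.4 Completing the Reduction

*Proof of Theorem 5.1.* If the game has value at least $1-\eta$, Proposition 5.3 gives
$$
\mathrm{OPT}(\nu)\le k\log(N/k)+3\delta k.
$$
If it has value at most $\eta$, then (10) and Propositions 5.4 and 5.5 give
$$
\mathrm{OPT}(\nu)\ge k\log(N/k)+k-5\delta k.
$$

It remains to turn $\nu$ into a list. Since $q$, $B$ and $R$ are constants, the sampling procedure has polynomially many outcomes. Their probabilities can be computed exactly, and each is at least $1/A$ for a polynomially bounded integer $A$. Include $\lceil AN^2\nu(S)\rceil$ copies of each set $S$.

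This changes every probability, and hence every frequency, by a factor $1\pm N^{-2}$. The loss is an average of nonnegative terms, so it changes by such a factor for every kernel. Both bounds above are at most $k\log(N/k)+k\le N$, so they move by at most $1/N\le\delta k$. Since $\varepsilon=10\delta$, the first statement follows.

Finally, the ratio of the two thresholds in the theorem is
$$
1+\frac{1-2\varepsilon}{\log(N/k)+\varepsilon}>1+\frac{1-2\varepsilon}{\log N},
$$
which gives the second statement. ∎

## 6 Conclusion

We showed that maximum likelihood learning of DPPs admits a factor $2$ approximation, and that it admits no approximation scheme unless $\mathrm P=\mathrm{NP}$. On sparse data, the best polynomial time factor is $1+(1\pm o(1))/\log N$ under the same assumption. In that regime, even when some DPP gains $(1-\varepsilon)k$ over the independent model, no efficient algorithm is guaranteed to gain $2\varepsilon k$.

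Our results do not determine the best constant for general data. It lies between $1+c$ and $2$, and the constant $c$ from our reduction is small. Example 3.2 shows that any improvement on the factor $2$ must use off-diagonal entries. It would be interesting to know how much can be gained from simple families, such as block diagonal kernels with small blocks.

Both hardness results concern worst case data and require the output to be a kernel. They leave room for efficient algorithms under assumptions on how the data are generated, and for learners that output a model from a larger class.

## A Additional Proofs

*Proof of Proposition 4.5.* Put $\rho=e^{-\beta/2}$, $M=2K-I$ and $K'=(I+\rho M)/2$. Flipping each coordinate independently with probability $(1-\rho)/2$ multiplies the moment of $x^S$ by $\rho^{|S|}$. By (1), it therefore turns $P_K$ into $P_{K'}$. No coordinate is flipped with probability at least $\rho^N$. Hence $P_{K'}\ge\rho^NP_K$, and
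$$
\ell_\nu(K')\le\ell_\nu(K)+\beta N/2.
$$
Since $\|D_xM\|\le1$, we have the convergent expansion
$$
\log\det(I+\rho D_xM)=\sum_{j\ge1}\frac{(-1)^{j+1}\rho^j}{j}\operatorname{tr}\big((D_xM)^j\big).
$$
The first $d$ terms form a polynomial of degree at most $d$ in $x$, which has the same mean under $\nu$ and $\nu'$. The remainder is at most $N\rho^{d+1}/(1-\rho)$ in absolute value. Choose $d$ so that this is at most $\beta N/4$. Then $\ell_{\nu'}(K')\le\ell_\nu(K')+\beta N/2$. ∎

*Proof of Proposition 5.4.* In this proof, $C$ denotes constants that depend only on $\varepsilon$. In particular, they do not depend on $R$ or on the dimension of the vectors.

*Step 1: reduction to monomials.* By (11), $|F|\le k\log(2/\delta)$ on lists of length $k$. Independent indices $b_s$ are distinct except with probability at most $k^2/B$. So, for large $B$, making them independent in $X$ changes $\mathbb EF(X)$ by at most $\delta k/4$. From now on they are independent in both lists, and only the offsets differ.

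The Gram matrix of a list $Y$ of length $k$ has its eigenvalues in $[0,k/\delta]$. Choose a polynomial $Q$ within $\delta/8$ of $\log(\delta+t)$ on this interval. Then $|F(Y)-\operatorname{tr}Q(G_Y)|\le\delta k/8$.

Rescale the vectors by $\sqrt\delta$, so that $\|\phi_x\|\le1$. The trace is a linear combination of monomials
$$
\prod_{s,s'}\langle\phi_{x_s},\phi_{x_{s'}}\rangle^{n_{ss'}},\tag{13}
$$
whose number, exponents and coefficients depend only on $\varepsilon$. It suffices to prove that the two expectations of each monomial differ by at most $C\eta^\alpha$, where $\alpha>0$ depends only on $\varepsilon$. Choosing $\eta$ small then proves the proposition.

*Step 2: a bounded multilinear form.* Fix a monomial (13), and define the tensors
$$
\psi_s(x)=\|\phi_x\|^{2n_{ss}}\ \overline{\phi_x}^{\,\otimes\sum_{s'\ne s}n_{ss'}}\otimes\phi_x^{\,\otimes\sum_{s'\ne s}n_{s's}}.
$$
They have Euclidean norm at most one. The monomial equals $\Lambda((\psi_s(x_s))_s)$, where the multilinear form $\Lambda$ contracts each index of a tensor with an index of a different tensor. By Cauchy–Schwarz, contracting two tensors along all of their common indices gives a tensor whose norm is at most the product of their norms. Repeating this shows that, for arbitrary tensors $A_s$,
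$$
|\Lambda((A_s)_s)|\le\prod_s\|A_s\|.\tag{14}
$$

For $w\in W$, let $f_{s,w}(g)$ be the average of $\psi_s(e,g,b)$ over the edges $e$ at $w$ and over $b\in[B]$. Let $T$ be the noise operator on functions on $\Sigma^{2R}$ that keeps each coordinate with probability $\sqrt{1-\gamma}$ and otherwise resamples it. Then $T^2$ is the noise in the sampling procedure. By multilinearity, the expectation of the monomial given the edges $(e_a)$ is
$$
\mathbb E\,\Lambda\big((T^2f_{s,w_a}(g_s))_{s=(a,j)}\big).\tag{15}
$$

*Step 3: influences.* For $J\subseteq[2R]$, let $\mathbb E_J$ average over the coordinates in $J$, and put $\nabla_Jf=f-\mathbb E_Jf$. For a vertex $w$ and an edge $e$ at $w$, define
$$
I_w(l)=\sum_s\mathbb E\|\nabla_{\{l\}}Tf_{s,w}\|^2,\qquad I_e(i)=\sum_{l\in\pi_e^{-1}(i)}I_w(l),
$$
where the expectation is over a uniform string. The Efron–Stein decomposition and the inequality $d(1-\gamma)^d\le1/\gamma$ give
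$$
\sum_lI_w(l)\le k/\gamma,\qquad\mathbb E\|\nabla_{\pi_e^{-1}(i)}Tf_{s,w}\|^2\le I_e(i).\tag{16}
$$

By hypercontractivity on finite product spaces [26, Chapter 10], there is $\alpha\in(0,1/2]$, depending only on $|\Sigma|$ and $\gamma$, such that $\|Tf\|_{2+2\alpha}\le\|f\|_2$ for all real functions $f$. This extends to vector-valued functions, because $\|Tf\|\le T\|f\|$ pointwise. The operators $T$ and $\nabla_J$ commute, and $\|\nabla_JT^2f_{s,w}\|\le2$ pointwise. Hence
$$
\mathbb E\|\nabla_{\pi_e^{-1}(i)}T^2f_{s,w}\|^3\le2\,\mathbb E\|T\nabla_{\pi_e^{-1}(i)}Tf_{s,w}\|^{2+2\alpha}\le2I_e(i)^{1+\alpha}.\tag{17}
$$

*Step 4: replacing the offsets.* Fix $u$ and the edges $(e_a)$. For $i=1,\dots,R$ in turn, replace the offsets $(z_i+ay_i)_a$ by independent uniform ones. In every intermediate distribution, each string $g_s$ is uniform.

At step $i$, for $s=(a,j)$ and $J=\pi_{e_a}^{-1}(i)$, write
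$$
T^2f_{s,w_a}=m_s+d_s,\qquad m_s=\mathbb E_JT^2f_{s,w_a},\qquad d_s=\nabla_JT^2f_{s,w_a}.
$$
The value $m_s(g_s)$ does not depend on $v_i$ or on the offsets with index $i$. Expand (15) into $2^k$ terms.

Suppose that the factors $d_s$ in a term involve at most two values of $a$. Then the term depends on the variables with index $i$ only through $v_i$ and at most two offsets. These are independent and uniform both before and after the replacement. So the expectation of the term does not change.

Every other term contains factors $d_s$ for three distinct values $a,a',a''$. By (14), Hölder's inequality and (17), its expectation under either distribution has absolute value at most
$$
C\big(I_{e_a}(i)\,I_{e_{a'}}(i)\,I_{e_{a''}}(i)\big)^{(1+\alpha)/3}.
$$
Let $\bar I_u(i)$ be the average of $I_e(i)$ over the edges at $u$. Given $u$, the three edges are independent. By Jensen's inequality, the average of the last bound is at most $C\bar I_u(i)^{1+\alpha}$.

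By (16), we have $\sum_i\bar I_u(i)\le k/\gamma$. Summing over $i$ and averaging over $u$, the two expectations of the monomial therefore differ by at most
$$
C\,\mathbb E_u\sum_i\bar I_u(i)^{1+\alpha}\le C\,\frac k\gamma\Big(\mathbb E_u\max_i\bar I_u(i)\Big)^\alpha.\tag{18}
$$

*Step 5: decoding.* Give each $u$ a label that maximizes $\bar I_u$. Give each $w$ a random label that equals $l$ with probability at least $\gamma I_w(l)/k$, which is possible by (16). The expected fraction of satisfied edges is at least $(\gamma/k)\,\mathbb E_u\max_i\bar I_u(i)$. The game has value at most $\eta$, so
$$
\mathbb E_u\max_i\bar I_u(i)\le k\eta/\gamma.
$$
Thus (18) is at most $C\eta^\alpha$, as required in Step 1. ∎
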